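# Recursive Quantile Bandits: Optimal Error Exponents under a Fixed Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the error probability can decay when the arm with the largest $\tau$-quantile must be found among $p$ arms with a fixed budget. No smoothness, shape or moment condition is imposed. Each bandit has a natural complexity $H$. Up to constants, we characterize all nonincreasing functions $g$ for which one policy has error exponent at least $g(H)$ on every bandit. The governing condition is a Kraft inequality, $\int g\le 1$, and its constant is sharp when no single arm dominates the complexity. Consequently, the price of not knowing $H$ is of order $\min\{p,\log(H/p)\}$, in contrast to the factor $\log p$ known for means. Every attainable $g$ is attained, up to a constant, by a recursive policy. This policy stores a fixed number of integers, however many arms there are, and uses each reward for one comparison. Successive rejects and sequential halving can miss the attainable exponent by a factor of order $p\log p$, whichever consistent quantile estimator they use.

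**Keywords:** Best arm identification, quantiles, error exponents, finite sample bounds, recursive estimation

## 1. Introduction

When alternatives are judged by a quantile, such as a median survival time or a value-at-risk, the natural experimental task is to find the best one with a given number of observations. If the observations arrive as a long stream, one would also like to do this without storing them.

Chen, Keilbar and Wu (2023) addressed both requirements. They proved tail bounds for the averaged stochastic gradient estimator of a quantile. They then inserted this estimator into successive rejects (Audibert et al., 2010) and sequential halving (Karnin et al., 2013). For smooth densities and budget $n$, their error bounds decay like $\exp(-cn^{\beta(1-\beta)})$, where $\beta\in(1/2,1)$ is the step size exponent. Zhang and Ong (2021) obtained exponential bounds from sample quantiles under an increasing hazard rate condition. These results leave open what the best possible error is, and what is lost by computing recursively.

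This paper answers both questions at the level of the error exponent. We attach a complexity $H$ to each bandit and show that a policy must distribute its exponent over the possible values of $H$, much as a prefix code distributes its word lengths. We prove the corresponding lower bound for all policies. We match it by a policy with two coupled recursions, one for a threshold shared by all arms and one for a guess of $H$.

The closest earlier work concerns means. Carpentier and Locatelli (2016) showed that not knowing the complexity costs a factor $\log p$, which successive rejects attains. Our lower bound uses their device of changing one arm at a time. Komiyama et al. (2022), Degenne (2023) and Goldberger (2026) study the shortfall relative to a complexity or an oracle allocation, and Barrier et al. (2023) treat nonparametric means. Balagopalan et al. (2026) convert fixed-confidence procedures into fixed-budget ones at the cost of logarithmic factors. We share their idea of relaxing the confidence level as the budget is spent, and we determine how fast this must be done. Quantile bandits with fixed confidence were studied by Szörényi et al. (2015), Nikolakakis et al. (2021), Howard and Ramdas (2022) and, with one-bit feedback, Lau and Scarlett (2025).

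Section 2 defines the problem and the complexity, and Section 3 states the main results. Section 4 applies them to the price of adaptation, to elimination algorithms and to other identification problems. Section 5 concludes, and Section 6 contains the main proofs.

We write $d(u,v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$. The level $\tau\in(0,1)$ is fixed, and
$$h(q)=\frac1{d(q,\tau)},\qquad K=1+\log\frac1{\min\{\tau,1-\tau\}}.$$
Thus $h(q)\ge 1/K$ for all $q\in[0,1]\setminus\{\tau\}$. Unless stated otherwise, positive constants $c,C$ and those implicit in $\asymp$ depend only on $\tau$.

## 2. Overview of the Problem

A bandit $\nu$ consists of $p\ge2$ distribution functions $F_i$, with quantiles $Q_i=\inf\{y:F_i(y)\ge\tau\}$. A policy $\pi$ knows $n$, $p$ and $\tau$, and may randomize. It makes at most $n$ sequential pulls, each giving an independent reward from the chosen arm, and recommends an arm $\hat\imath$.

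A level $x$ is *separating* if, for some arm $i^*$,
$$F_{i^*}(x)<\tau<F_i(x)\qquad\text{for all } i\ne i^*.$$
Then $i^*$ is the unique arm with the largest quantile. Conversely, a separating level exists whenever the best arm is unique and $F_i(y)>\tau$ for all $y>Q_i$ and all $i$. The error probability and the error exponent are
$$e_n=\mathbb P(\hat\imath\ne i^*),\qquad E_\pi(\nu)=\liminf_{n\to\infty}\frac1n\log\frac1{e_n}.$$
The simple regret lies between $e_n$ times the smallest gap $Q_{i^*}-Q_i$ and $e_n$ times the largest, so it has the same exponent.

For $\kappa\ge0$ define
$$H_\kappa(\nu)=\inf_{x\text{ separating}}\Big\{\sum_{i=1}^p h(F_i(x))+\kappa\max_i h(F_i(x))\Big\},\qquad H=H_0, \tag{1}$$
with $\inf\emptyset=\infty$. We have $p/K\le H\le H_\kappa\le(1+\kappa)H$. The parameter $\kappa$ matters only for sharp constants, and its effect is negligible when no single arm carries a noticeable share of the sum.

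To motivate (1), suppose that the $F_i$ are continuous and strictly increasing. The quantile form of the fixed-confidence characteristic time $T^*$ of Garivier and Kaufmann (2016) is given by
$$\frac1{T^*}=\sup_w\ \min_{j\ne i^*}\ \inf_{Q_j\le y\le Q_{i^*}}\big\{w_{i^*}d(F_{i^*}(y),\tau)+w_jd(F_j(y),\tau)\big\},$$
where $w$ ranges over probability vectors. Taking $w_i$ proportional to $h(F_i(x))$ gives $T^*\le H$. Conversely, suppose $w$ has value $\Gamma>0$. By continuity, some separating $x$ has $w_{i^*}d(F_{i^*}(x),\tau)=\Gamma/2$, and then $h(F_i(x))\le2w_i/\Gamma$ for all $i$. Hence $H/2\le T^*\le H$.

A *profile* is a nonincreasing function $g:[0,\infty)\to[0,\infty)$, with the convention $g(\infty)=0$. We ask for which profiles a single policy can guarantee $E_\pi(\nu)\ge g(H(\nu))$ for all $\nu$.

We call a policy *recursive* if it has two properties. It stores only a fixed number of integers of $O(\log(np))$ bits each. It also uses each reward $X$ only through $\mathbf 1_{X\le Y}$, for a threshold $Y$ chosen before the pull, as the stochastic gradient update for a quantile does.

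Our policies use two statistics. Given $m$ rewards of an arm, with empirical distribution function $\hat F$, let
$$D^{\le}(y)=m\,d(\hat F(y),\tau)\,\mathbf 1_{\hat F(y)>\tau},\qquad D^{>}(y)=m\,d(\hat F(y),\tau)\,\mathbf 1_{\hat F(y)<\tau}.$$
Both vanish if $m=0$. They measure the evidence that the quantile is at most $y$ and above $y$, respectively. The first is nondecreasing in $y$ and the second is nonincreasing.

## 3. Theoretical Results

We begin with a policy that stores all rewards, then give a recursive one, and finally show that both are optimal. The proofs are in Section 6.

### 3.1 A Non-Asymptotic Bound from Declining Confidence Levels

Let $g$ be a profile with $\int_0^\infty g\le1$, and let $M\ge4$ be an integer. Put
$$G(A)=\int_0^Ag,\qquad A_t=\inf\{A\ge0:G(A)\ge t/n\},\qquad z_t=n\,g(A_t).$$
The following variant of LUCB (Kalyanakrishnan et al., 2012) demands evidence $z_t$ at time $t$.

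> **Algorithm 1.** Set $U_i=\infty$ for every arm. For $t=1,\dots,n$:
>
> 1. For every $i$, replace $U_i$ by the smaller of $U_i$ and $\inf\{y:D_i^{\le}(y)\ge z_t\}$.
> 2. Let $i_t$ and $j_t$ be the arms with the largest and second largest $U_i$.
> 3. If $D^>_{i_t}(U_{j_t})\ge z_t$, stop and recommend $i_t$.
> 4. If $M$ divides $t$, pull $i_t$. Otherwise pull whichever of $i_t$ and $j_t$ has fewer pulls.
>
> Break ties arbitrarily. If the algorithm never stops, recommend $i_n$.

**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there are $M,\kappa,C$, depending only on $\varepsilon$ and $\tau$, with the following property. For every profile with $\int g\le1$, every bandit and every $n$, Algorithm 1 satisfies*
$$e_n\le Cnp\,\exp\big\{-n\,g\big((1+\varepsilon)H_\kappa\big)\big\}.$$

If $H$ is known, a uniform density $g$ gives the exponent $c/H$. If nothing is known, take $g(A)=1/(2p)$ for $A\le p$ and $g(A)=1/\{2A\log^2(eA/p)\}$ for $A>p$. This gives
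$$e_n\le Cnp\,\exp\Big\{-\frac{cn}{H\log^2(e+H/p)}\Big\}. \tag{2}$$

### 3.2 Error Bounds for a Recursive Policy

The recursive policy plays in rounds, each using fresh rewards. Put $b=KM^3\log(3n^2)$.

> **Round with threshold $Y$ and scale $A\ge1$.**
>
> 1. Hold two arms at a time, starting with arms 1 and 2. Pull the held arm with fewer pulls in this round. Discard an arm as soon as $D^{\le}(Y)\ge b$, and replace it by the next arm, if any. If more than one arm remains after $\lfloor Ab\rfloor$ pulls, return UP.
> 2. Once a single arm remains, pull it $\lfloor Ab/M\rfloor$ more times. If these new rewards give $D^>(Y)\ge b$, return a *vote* for this arm. Otherwise return DOWN.

We call UP and DOWN *nulls*. Let $n'=(1-2/M)n$, and define
$$k_0=\lfloor n'g(1)/b\rfloor,\qquad A(k)=\sup\{A:n'g(A)\ge kb\}\quad(1\le k\le k_0).$$
The scale is governed by a *credit* $k$. Nulls use up credit, so that the policy prepares for a harder bandit, and votes restore it.

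> **Algorithm 2.** Start with $k=k_0$. While $k\ge1$ and budget remains:
>
> 1. Play a round at the current threshold, with scale $A(k)$.
> 2. After a vote, replace $k$ by $\min\{k+M,k_0\}$.
> 3. After a null, replace $k$ by $k-1$ and update the threshold.
>
> Ignore an unfinished round. Recommend the candidate produced from the votes by the majority algorithm of Boyer and Moore (1991).

That algorithm stores one candidate and one counter, and it returns the arm with a strict majority whenever there is one. For the threshold, fix $0<\gamma\le R$ and use either of two rules.

**Step rule.** Start from $Y=0$. After a null, set
$$Y\leftarrow\Pi_{[-R,R]}\big\{Y+\gamma\,(\mathbf 1_{\rm UP}-M^{-1}\mathbf 1_{\rm DOWN})\big\},$$
where $\Pi$ denotes projection. This is a constant step recursion of Robbins and Monro (1951) type, shared by all arms.

**Tree rule.** Let $J=\lceil\log_2(2R/\gamma)\rceil$. Walk on the tree of dyadic subintervals of $[-R,R]$ of depth at most $J$, starting at the root. In one *move*, use the left endpoint, the midpoint and the right endpoint of the current interval as thresholds, each until it gives a null. If the left endpoint gave DOWN or the right endpoint gave UP, go to the parent. Otherwise go to the right half if the midpoint gave UP, and to the left half if it gave DOWN. Stay if the required node does not exist. This is the backtracking search of Feige et al. (1994); see also Karp and Kleinberg (2007) and Cheshire et al. (2021).

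Define $H_\kappa^\gamma$ as in (1), with two changes. The best arm is evaluated at $x+\gamma$, and the infimum is over those $x$ for which both $x$ and $x+\gamma$ are separating and lie in $[-R,R]$.

**Theorem 3.2** *For every $\varepsilon\in(0,1)$ there are $M,\kappa,C$, depending only on $\varepsilon$ and $\tau$, with the following property. Let $g$ be a profile with*
$$\int g\le1,\qquad \sup_A A\,g(A)\le\frac1{4M^3}. \tag{3}$$
*For any bandit and any $n$, put $z=(1-\varepsilon)\,n\,g((1+\varepsilon)H^\gamma_\kappa)$. Then Algorithm 2 satisfies*
$$e_n\le\begin{cases}\exp\{-z+C(R/\gamma)\log(2n)\}&\text{with the step rule},\\[2pt] \exp\{-z/6+C\log(2R/\gamma)\log(2n)\}&\text{with the tree rule}.\end{cases}$$

Take $R=1/\gamma=\lceil n^{1/3}\rceil$. Algorithm 2 is then recursive, and $H^\gamma_\kappa\to H_\kappa$ by right continuity of $F_{i^*}$. With the step rule we obtain, for every bandit,
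$$E_\pi(\nu)\ge(1-\varepsilon)\,g\big((1+2\varepsilon)H_\kappa(\nu)\big). \tag{4}$$
The second condition in (3) costs at most a constant factor, because $Ag(A)\le\int g$.

### 3.3 Lower Bounds and the Attainable Exponents

Fix an infinitely differentiable density $\varphi$ that is positive on $(0,1)$ and zero elsewhere. For an integer $v\ge1$, the *lottery* $L(q,v)$ has density $q\varphi(y)+(1-q)\varphi(y-v)$. It pays a prize of about $v$ with probability $1-q$. A *lottery bandit* is a bandit whose arms are all lotteries. The next theorem places no restriction on memory or feedback.

**Theorem 3.3** *For every $\varepsilon>0$ and $\kappa\ge0$ there are $c,C>0$, depending only on $\varepsilon,\kappa,\tau$, with the following property. If a policy satisfies $E_\pi(\nu)\ge g(H_\kappa(\nu))$ on all lottery bandits with $p$ arms, then*
$$\int_a^{ae^{cp}}g(A)\,dA\le1+\varepsilon\qquad\text{for every } a\ge Cp .$$

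Thus the constant one in Theorems 3.1 and 3.2 cannot be increased. The upper limit of integration reflects that $p$ arms can represent only about $p$ scales at once. The following characterization makes this precise. For a sufficiently large constant $C_0=C_0(\tau)$, put $a_k=2^kC_0p$ and
$$\|g\|_{(p)}=\sup_{0\le k_1<\dots<k_p}\ \sum_{j=1}^pa_{k_j}\,g(a_{k_j}).$$

**Theorem 3.4** *Let $p\ge2$ and let $g$ be a profile.*

*(i) If some policy satisfies $E_\pi(\nu)\ge g(H(\nu))$ on all lottery bandits with $p$ arms, then $\|g\|_{(p)}\le40$.*

*(ii) If $\|g\|_{(p)}\le1$, then some recursive policy satisfies $E_\pi(\nu)\ge c\,g(\max\{H(\nu),a_0\})$ on all bandits with $p$ arms.*

Since $H\ge p/K$, the maximum in (ii) changes $H$ by at most a constant factor. Up to constants, then, storing the rewards and observing their values does not enlarge the set of attainable profiles.

## 4. Application to the Price of Adaptation

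### 4.1 The Cost of an Unknown Complexity

Let $\mathcal P_\kappa(p,\bar H)$ be the infimum of all $P$ for which some policy has $E_\pi(\nu)\ge1/\{PH_\kappa(\nu)\}$ on every $p$-armed bandit with $H_\kappa(\nu)\le\bar H$.

**Theorem 4.1**

*(i) For $2a_0\le\bar H\le\infty$, we have $\mathcal P_0(p,\bar H)\asymp\min\{p,\log(\bar H/p)\}$.*

*(ii) Fix $\delta>0$ and then a sufficiently large $\kappa$. If $\log(\bar H/p)\to\infty$ and $\log(\bar H/p)=o(p)$, then eventually*
$$1-\delta\le\frac{\mathcal P_\kappa(p,\bar H)}{\log(\bar H/p)}\le1+\delta .$$

*In both parts, recursive policies attain the upper bound.*

**Proof** Let $g(A)=\mathbf 1_{A\le\bar H}/(P\max\{A,p/K\})$. Then
$$P\,\|g\|_{(p)}=\min\{p,\ 1+\lfloor\log_2(\bar H/a_0)\rfloor\},$$
and (i) follows from Theorem 3.4.

In (ii), Theorem 3.3 with $a=Cp$ eventually gives $\log(\bar H/(Cp))\le(1+\varepsilon)P$. This is the lower bound. For the upper bound take
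$$g(A)=\frac{\mathbf 1_{A\le3\bar H}}{L\max\{A,p/K\}},\qquad L=1+\log(3K\bar H/p).$$
Then $\int g=1$, and (3) holds once $L\ge4M^3$. By (4), $\mathcal P_\kappa\le(1+2\varepsilon)L/(1-\varepsilon)$. Choose $\varepsilon$ small. ∎

The difference from means has a simple explanation. With a common variance, promoting the $j$-th best arm to first place leaves about $j$ arms that are as hard as the promoted one. Its share of the complexity is about $1/j$, and these shares add up to $\log p$. Distribution functions, however, can cross, and each of the $p$ arms can dominate the complexity at a level of its own.

### 4.2 Elimination Algorithms

Successive rejects and sequential halving first pull every arm $m\asymp n/(p\log p)$ times. They then discard at least the arm with the lowest estimate. Suppose that each estimate is computed from that arm's own rewards and is consistent for the lotteries $L(q,v)$ with $q\ne\tau$. The sample quantile and the averaged stochastic gradient estimator both qualify.

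**Theorem 4.2** *For every sufficiently large $p$ there is a lottery bandit on which both algorithms have exponent at most $C/(p^2\log p)$. On the same bandit, the policy in (2) and its recursive counterpart have exponent at least $c/p$.*

**Proof** Choose $q'<\tau<q$ with $h(q)=h(q')=p$. Let the best arm be $L(q',4)$ and all other arms $L(0,2)$. The level $x=3$ shows that $H\le Cp$. The second claim follows from (2), and from (4) applied to the same profile divided by $4M^3$.

Under $L(q,4)$ the estimate is below 2 with probability tending to one. By the data processing inequality, under $L(q',4)$ it is below 2 with probability at least $\exp\{-(1+o(1))\,m\,d(q,q')\}$. For large $p$ we have $d(q,q')\le5/p$, by (9) below. Independently, all other estimates exceed 2 with probability tending to one. On the intersection of these events the best arm is discarded first. ∎

Under Assumption 3.1 of Chen et al. (2023), we have $|F_i(y)-\tau|\ge c'\min\{|y-Q_i|,1\}$ and the quantiles are bounded. Taking $x$ midway between the two largest quantiles gives $H\le C'\sum_{i\ne i^*}(Q_{i^*}-Q_i)^{-2}$, where $c',C'$ depend on the constants in that assumption. Our upper bounds therefore replace $n^{\beta(1-\beta)}$ by $n$ in their setting. Each bandit in our lower bounds satisfies that assumption for levels near $\tau$, though not with common constants.

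### 4.3 From Fixed Confidence to Fixed Budget

The credit recursion uses nothing about quantiles. Consider any sequential identification problem with a unique correct answer. Suppose that for every $b$ a procedure is available which returns a wrong answer with probability at most $e^{-b}$. Use it as a round, stop it after $\lfloor A(k)b\rfloor$ samples, and count a timeout as a null.

**Theorem 4.3** *Let $g$ satisfy (3) with $M\ge5$. Suppose that on a given instance, for some unknown $A^*\ge1$ and all large $b$, the procedure stops within $A^*b$ samples with probability at least $1-e^{-b}$. Then the resulting fixed-budget policy has exponent at least $(1-4/M)\,g(A^*)$.*

**Proof** We may assume that every run draws at least one sample. Give weight one to wrong answers and to timeouts at scales $A(k)\ge A^*$. For large $n$, a round has weight one with conditional probability at most $2e^{-b}$. Apply Lemma 6.2 with $\alpha=\Lambda=1$. ∎

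## 5. Conclusion

We have characterized, up to constants and for every number of arms, the error exponents that can be guaranteed for quantile bandits as a function of their complexity. Recursive policies attain all of them, and they also attain the leading constant in the logarithmic price of adaptation.

The sharp constants are proved for $H_\kappa$ with $\kappa$ large. For $H$ itself, our bounds match up to factors depending on $\tau$. The lower bounds concern the limit $n\to\infty$, and we do not claim that the prefactor in Theorem 3.1 or the additive terms in Theorem 3.2 are optimal.

## 6. Proofs for Results in Section 3

Throughout, $\theta=M/(M-1)\le2$. We first bound the number of pulls needed to collect a given amount of evidence.

**Lemma 6.1** *Fix $y$ with $q=F(y)>\tau$. Let $D_m^{\le}$ and $D_m^>$ be computed at $y$ from the first $m$ terms of an i.i.d. sequence with law $F$.*

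*(i) $\mathbb P(D_m^>\ge z)\le e^{-z}$ for all $z>0$.*

*(ii) There is a function $\xi\ge0$ of the sequence such that $\mathbb P(\xi>u)\le e^{-u}$ for all $u\ge0$, and*
$$m\le\theta\,h(q)\,(D_m^{\le}+KM\xi)\qquad\text{for all } m\ge0 .$$

*For $q<\tau$, both statements hold with $D^{\le}$ and $D^>$ exchanged.*

*(iii) If $\xi_i$ are independent with the tail bound in (ii), and $h_i>0$ satisfy $\sum h_i\le S$ and $\max h_i\le s$, then $\mathbb P(\sum h_i\xi_i>2S+2su)\le e^{-u}$.*

**Proof** Part (i) is Chernoff's bound, since $d(v,q)\ge d(v,\tau)$ for $v<\tau<q$.

For (ii), let $\ell$ be the log likelihood ratio of Bernoulli$(q)$ to Bernoulli$(\tau)$ at one indicator $\mathbf 1_{X\le y}$. Let $L_m$ be the sum of the first $m$ such terms, and write $d=d(q,\tau)$. Maximizing the log likelihood ratio over parameters in $[\tau,1]$ shows that $L_m\le D_m^{\le}$.

Put $\phi(u)=e^{-u}-1+u$. Then $\mathbb E\phi(\ell)\le d$, because $\mathbb Ee^{-\ell}\le1$. For $\lambda\in[0,1]$ and $u\le K$ we have $\phi(\lambda u)\le K\lambda^2\phi(u)$ whenever $u\le K-1$. For $u\le0$ this follows from the power series. For $u\ge0$ it follows from $u^2/(2+u)\le\phi(u)\le u^2/2$. Since $\ell\le K-1$, the choice $\lambda=1/(KM)$ gives
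$$\mathbb Ee^{-\lambda\ell}\le1-\lambda d+K\lambda^2d\le e^{-\lambda d/\theta}.$$
Thus $\exp\{\lambda(md/\theta-L_m)\}$ is a nonnegative supermartingale. By Ville's inequality, $\xi=\lambda\sup_{m\ge0}(md/\theta-L_m)$ has the required properties.

For (iii), use $\mathbb Ee^{v\xi_i}\le(1-v)^{-1}\le e^{2v}$ with $v=h_i/(2s)$, and apply Markov's inequality. ∎

### 6.1 Proof of Theorem 3.1

We give the pull at time $t$ the weight $1/z_t$. Each suboptimal arm can absorb a total weight of only about $h(F_i(x))$, whereas the schedule supplies a total weight of about $A$ before the required evidence falls below $ng(A)$.

**Proof** Choose $M\ge4$ with $\theta^2+10/M<1+\varepsilon/2$, and let $\kappa=10KM^2$. Put $A=(1+\varepsilon)H_\kappa$ and $z=ng(A)$. We may assume $z\ge KM^3$, since otherwise the claim holds for large $C$. Choose a separating $x$ such that
$$(1+\varepsilon/2)(S+\kappa s)\le A,\qquad\text{where } h_i=h(F_i(x)),\quad S=\sum_ih_i,\quad s=\max_ih_i. \tag{5}$$
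Note that $p\le KS$ and $1\le Ks$.

Let $T=\lfloor nG(A)\rfloor\le n$. For $t\le T$ we have $A_t\le A$, so $z_t\ge z$. Monotonicity of $g$ gives $A_t-A_{t-1}\le1/z_t$ and $A-A_T\le1/z$. Hence
$$\sum_{t\le T}\frac1{z_t}\ge A-\frac1z. \tag{6}$$

Attach an independent infinite reward sequence to each arm, and let $\xi_i$ be given by Lemma 6.1 at level $x$. Let $\Omega$ be the event on which:

- $D^{\le}_{i^*}(x)<z$ and $D^>_i(x)<z$ for all $i\ne i^*$, at every sample size up to $n$;
- $\sum_ih_i\xi_i\le2S+2sz$.

Then $\mathbb P(\Omega^c)\le(np+1)e^{-z}$. We show that the recommendation is correct on $\Omega$.

Up to time $T$ we have $U_{i^*}>x$, because $D^{\le}_{i^*}$ is a right continuous nondecreasing step function. If $i_t\ne i^*$, then $U_{j_t}\ge U_{i^*}>x$, and so $D^>_{i_t}(U_{j_t})\le D^>_{i_t}(x)<z_t$. No wrong stop therefore occurs by time $T$. Suppose, for a contradiction, that no stop occurs at all by time $T$.

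Call arm $i$ *unresolved* at time $t$ if $D_i^{\le}(x)<z_t$ when $i\ne i^*$, or if $D_i^>(x)<z_t$ when $i=i^*$. By Lemma 6.1, an arm that is unresolved at time $t\le T$ and has $m$ previous pulls satisfies
$$\frac{m+1}{z_t}\le B_i:=\theta h_i+r_i,\qquad r_i=\frac{2KMh_i\xi_i+1}{z}. \tag{7}$$
On $\Omega$ we have $\sum_ir_i\le4KMs+5S/M^2$. The weights $1/z_t$ are nondecreasing in $t$. So if an arm receives its $(m+1)$-th pull at time $t$, its pulls so far have total weight at most $(m+1)/z_t$.

The sequence $U_{j_t}$ is nonincreasing. Split $\{1,\dots,T\}$ into a first phase, where $U_{j_t}>x$, and a second phase, where $U_{j_t}\le x$.

In the first phase, every suboptimal arm among $i_t,j_t$ is unresolved. Consider the times not divisible by $M$. By (7), the pulls of an arm $i\ne i^*$ at these times have weight at most $B_i$. When $i^*$ is pulled at such a time, it has no more pulls than some unresolved suboptimal arm. Its pulls therefore have weight at most $\max_iB_i$. Each multiple of $M$ in this phase, except the last, is followed by $M-1$ times in the phase of at least the same weight. The first phase thus has weight at most
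$$\theta\Big(\sum_iB_i+\max_iB_i\Big)+\frac1z .$$

In the second phase, $i_t=i^*$. This arm is unresolved, since $D^>_{i^*}(x)\le D^>_{i^*}(U_{j_t})<z_t$. The multiples of $M$ in this phase therefore have weight at most $B_{i^*}$. Comparing each time with the next multiple of $M$ shows that the second phase has weight at most $MB_{i^*}+M/z$.

Combining these bounds with (6) gives
$$A\le\theta^2S+2(M+2)s+(M+4)\sum_ir_i+\frac{M+2}z\le\Big(\theta^2+\frac{10}M\Big)S+10KM^2s .$$
This contradicts (5). ∎

### 6.2 Proof of Theorem 3.2

We first analyze the credit recursion on its own.

**Lemma 6.2** *Let $g$ satisfy (3) with $M\ge5$, and let $A^*,\alpha,\Lambda\ge1$. Run Algorithm 2 with any kind of round that uses between $1$ and $(1+1/M)bA(k)$ pulls and ends in a vote or a null. Give each completed round a weight $w\ge0$, and let $W$ be the total weight. Suppose that:*

*(a) every wrong vote has $w\ge1$;*

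*(b) given the past, $\mathbb E\,e^{(1-1/M)bw}\le1+1/n$, where an unfinished round has weight zero;*

*(c) every run of consecutive rounds with $A(k)\ge A^*$ contains at most $\alpha W+\Lambda$ nulls.*

*Then $e_n\le\exp\{-(1-4/M)\,ng(A^*)/\alpha+3b\Lambda\}$.*

**Proof** Let $k^*=\lfloor n'g(A^*)/b\rfloor\le k_0$, so that $A(k)\ge A^*$ for $k\le k^*$. We claim that the recommendation is correct whenever
$$\alpha W+\Lambda\le(1-1/M)k^*. \tag{8}$$
Assume (8), which forces $k^*\ge1$. The credit decreases by unit steps, so it can enter the range $k\le k^*$ only at $k^*$. By (c) it never falls below $k^*/M$. Hence the whole budget is used. By (3), $bA(k)\le n'/(4M^3k)$, so every round uses at most $n/(4M^2k^*)$ pulls.

For each value of $k$, call the first null played with that credit a *first null*. We have $\sum_kb\,\mathbf 1_{A<A(k)}\le n'g(A)$ for every $A$, and integration gives $\sum_kbA(k)\le n'$. First nulls therefore use at most $(1+1/M)n'\le(1-1/M)n$ pulls. The other rounds use at least $n/M$ pulls, so there are at least $4Mk^*$ of them.

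Let $V$ be the number of votes. Each vote restores at most $M$ units of credit, so at most $MV$ nulls are not first nulls. Allowing for one unfinished round, we get $(M+1)V+1\ge4Mk^*$. Hence $V\ge2k^*>2W$. By (a), the correct answer has a strict majority, which proves the claim.

At most $n$ rounds are completed, so (b) gives $\mathbb Ee^{(1-1/M)bW}\le e$. By Markov's inequality, (8) fails with probability at most
$$\exp\{1-(1-1/M)^2bk^*/\alpha+b\Lambda\}.$$
Finally, $bk^*\ge(1-2/M)ng(A^*)-b$. ∎

**Proof of Theorem 3.2** Choose $M\ge5/\varepsilon$ with $\theta+9/M^2\le1+\varepsilon/2$, and let $\kappa=18KM^2$. Put $A^*=(1+\varepsilon)H^\gamma_\kappa$, which we may assume finite. Choose an admissible $x$ with $(1+\varepsilon/2)(S+\kappa s)\le A^*$. Here $S$ and $s$ are the sum and the maximum of $h_{i^*}=h(F_{i^*}(x+\gamma))$ and $h_i=h(F_i(x))$, $i\ne i^*$. In particular $A^*\ge1$.

In a round of scale $A\ge A^*$, call UP *false* if $Y\ge x$, and call DOWN *false* if $Y\le x+\gamma$. Other nulls in such rounds are *true*. Give weight $2M$ to a false UP. Give weight $1$ to a false DOWN, and to a wrong vote at any scale. All other rounds have weight zero. Condition (a) is then immediate.

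*Condition (b).* Condition on the past, and give the round its own independent reward sequences.

Suppose that $A\ge A^*$ and $Y\ge x$. Then $h(F_i(Y))\le h_i$ for $i\ne i^*$. By Lemma 6.1, arm $i\ne i^*$ is pulled at most $\sigma_i=\theta h_i(b+KM\xi_i)+1$ times in Step 1. The best arm is pulled only when it has no more pulls than the other held arm, hence at most $\max_{i\ne i^*}\sigma_i$ times. With probability at least $1-e^{-2Mb}$, we have $\sum_{i\ne i^*}h_i\xi_i\le2S+4Mbs$. On this event the number of pulls needed for Step 1 is at most
$$\theta b(S+s)+4KM(2S+4Mbs)+p\le b\Big\{\Big(\theta+\frac9{M^2}\Big)S+18KM^2s\Big\}\le bA^*.$$
A false UP therefore has probability at most $e^{-2Mb}$.

Suppose that $Y\le x+\gamma$. The best arm is discarded within $n$ pulls with probability at most $ne^{-b}$. If it is not discarded, no wrong vote is possible. If it survives and $A\ge A^*$, Step 2 uses at least $18KMsb-1>\theta s(b+KMb)$ pulls. By Lemma 6.1(ii), the round then gives a vote unless $\xi>b$, which has probability at most $e^{-b}$.

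If instead $Y>x+\gamma$, no DOWN is false, and a wrong vote has probability at most $e^{-b}$ by Lemma 6.1(i). In all cases $\mathbb P(w=1)\le(n+1)e^{-b}$. Therefore
$$\mathbb Ee^{(1-1/M)bw}\le1+(n+2)e^{-b/M}\le1+1/n .$$

*Condition (c) for the step rule.* Fix a run of rounds with scale at least $A^*$. Let $f_u$ and $f_d$ be its numbers of false UPs and false DOWNs.

The quantity $\lceil M(Y-x-\gamma)_+/\gamma\rceil$ lies in $[0,2MR/\gamma]$. It falls by one at each true DOWN. It rises only at a false UP, and then by at most $M$. So the total number of DOWNs satisfies
$$N_d\le f_d+Mf_u+2MR/\gamma .$$

The quantity $(x+\gamma-Y)_+/\gamma$ lies in $[0,2R/\gamma]$. It falls by one at each true UP. It rises only at a DOWN, and then by at most $1/M$. So there are at most $2R/\gamma+N_d/M$ true UPs.

The number of nulls in the run is thus at most
$$f_u+2R/\gamma+(1+1/M)N_d\le(1+1/M)W+4MR/\gamma .$$
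Lemma 6.2 with $\alpha=1+1/M$ and $\Lambda=4MR/\gamma$ gives the first bound.

*Condition (c) for the tree rule.* The midpoints of the nodes have spacing at most $\gamma/2$. Hence some *target* node has its midpoint $x_0$ in $[x,x+\gamma]$. A true UP implies $Y<x_0$, and a true DOWN implies $Y>x_0$.

Consider a move whose three nulls are true. If $x_0$ is not interior to the current interval, the move goes to the parent. Otherwise it goes to the half containing $x_0$. Either way, the tree distance to the target falls by one. Any other move raises this distance by at most one.

The distance never exceeds $2J$, so a run contains at most $2J+2W$ complete moves. Including incomplete moves at its two ends, it contains at most $6W+6J+4$ nulls. This count uses only that each false null has weight at least one. Lemma 6.2 with $\alpha=6$ and $\Lambda=6J+4$ gives the second bound. ∎

### 6.3 Proof of Theorem 3.3

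Choose $0<q_j'<\tau<q_j<1$ for $j=1,\dots,p$. Let $\nu^{(0)}$ have arms $L(q_j,p+1-j)$. Let $\nu^{(j)}$ be obtained from $\nu^{(0)}$ by replacing $q_j$ with $q_j'$.

In $\nu^{(j)}$ the best arm is $j$, and the level $x=p+1-j$ is separating. At this level the distribution functions equal $q_i$ for $i<j$, $q'_j$ for $i=j$, and $1$ for $i>j$. The arms with smaller prizes thus contribute only $h(1)$ each, however close their $q_i$ are to $\tau$.

**Lemma 6.3** *For any policy and any finite $t_j$ with $0\le t_j\le E_\pi(\nu^{(j)})/d(q_j,q_j')$,*
$$\sum_{j=1}^pt_j-\max_jt_j\le1 .$$

**Proof** We use Lemma 1 of Kaufmann et al. (2016). For two bandits $\nu,\nu'$ with mutually absolutely continuous arms, and any event $\mathcal E$ determined by the experiment, it states that
$$\sum_i\mathbb E_\nu(N_i)\,\mathrm{KL}(\nu_i,\nu'_i)\ge d\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big),$$
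where $N_i$ is the number of pulls of arm $i$.

The bandits $\nu^{(0)}$ and $\nu^{(j)}$ differ only in arm $j$, where the divergence is $d(q_j,q_j')$. Since $d(u,v)\ge u\log(1/v)-\log2$,
$$\mathbb E_0(N_j)\,d(q_j,q_j')\ge\mathbb P_0(\hat\imath\ne j)\log\frac1{e_n(\nu^{(j)})}-\log2 .$$
Divide by $n\,d(q_j,q'_j)$ and sum over $j$. This gives $1\ge\sum_jt_j\{1-\mathbb P_0(\hat\imath=j)\}-o(1)$. The lemma follows because the probabilities $\mathbb P_0(\hat\imath=j)$ add up to one. ∎

As $u,v\to\tau$, we have $d(u,v)=(1+o(1))(u-v)^2/\{2\tau(1-\tau)\}$. Hence, for $q'<\tau<q$ tending to $\tau$,
$$d(q,q')=(1+o(1))\big\{h(q)^{-1/2}+h(q')^{-1/2}\big\}^2. \tag{9}$$

**Proof of Theorem 3.3** Fix $\eta\in(0,1)$. Put $\rho=1+\eta^3$, $\mu=1+(1+\kappa)\eta$ and $S_j=a\rho^{j-2}/\mu$. Choose $q_j$ and $q_j'$ by
$$h(q_j)=S_j-S_{j-1}\le\eta^3S_j,\qquad h(q_j')=\eta S_j .$$
If $a\ge Cp$ with $C$ large, this choice is possible and $p\,h(1)\le\eta S_0$. Moreover, (9) gives $d(q_j,q_j')\le(1+\eta)^3/h(q_j)$.

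In $\nu^{(j)}$, at the level $p+1-j$, the sum in (1) is at most $(1+\eta)S_j$ and the maximum is at most $\eta S_j$. Hence $H_\kappa(\nu^{(j)})\le\mu S_j$. With $u_j=h(q_j)\,g(\mu S_j)$, Lemma 6.3 gives
$$\sum_ju_j-\max_ju_j\le(1+\eta)^3 .$$

Since $u_j\le\rho u_{j-1}$, the left side is at least $\rho^{-1}\sum_{j\ge2}u_j$. Also $\int_{\mu S_j}^{\mu S_{j+1}}g\le\mu\rho\,u_j$. Summing over $j=2,\dots,p$ yields
$$\int_a^{a\rho^{p-1}}g\le\mu\rho^2(1+\eta)^3 .$$
Choose $\eta$ so that the right side is at most $1+\varepsilon$, and take $c=\frac12\log\rho$. ∎

### 6.4 Proof of Theorem 3.4

**Proof of (i)** Given $k_1<\dots<k_p$, take $h(q_j)=h(q_j')=a_{k_j}/4$. For $C_0$ large, $H(\nu^{(j)})\le a_{k_j}/2+p\,h(1)\le a_{k_j}$, and (9) gives $d(q_j,q'_j)\le20/a_{k_j}$. By Lemma 6.3, the numbers $a_{k_j}g(a_{k_j})$, with the largest omitted, add up to at most 20.

To bound the omitted term, take $h(q_j)=h(q_j')=a_k/4$ for all $j$. Then $H(\nu^{(1)})$ and $H(\nu^{(2)})$ are at most $a_k$. Lemma 6.3, with $t_1=t_2=a_kg(a_k)/20$ and all other $t_j=0$, gives $a_kg(a_k)\le20$. ∎

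**Proof of (ii)** Take $R=1/\gamma=\lceil n^{1/3}\rceil$ throughout.

We first construct a recursive form of uniform exploration, for a set of $p'$ arms containing $i^*$ and a budget of $n/3$. Run the tree rule for $N=24J+16=O(\log n)$ rounds of the following simpler kind. Pull each arm $m=\lfloor n/(3p'N)\rfloor$ times, and mark it if $\hat F(Y)<\tau$. Return DOWN if no arm is marked, UP if several are, and otherwise a vote for the marked arm. Recommend the majority candidate.

Fix a separating $x$, let $n$ be large, and define $s$ and false nulls as in Section 6.2. A false null or a wrong vote requires one of two events: a marked suboptimal arm at $Y\ge x$, or an unmarked best arm at $Y\le x+\gamma$. Hoeffding's inequality and the bound $(q-\tau)^2\ge\tau(1-\tau)d(q,\tau)$ show that this has conditional probability at most $pe^{-cm/s}$.

Let $W$ count the rounds with a false null or a wrong vote. By the count for the tree rule, there are at most $6W+N/4$ nulls. If $W\le N/12$, there are at least $N/4>2W$ votes, and the recommendation is correct. For large $n$ the error is therefore at most $2^N(pe^{-cm/s})^{N/12}$. Optimizing over $x$ shows that this procedure has exponent at least $c/(p'H)$.

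Now let $\mathcal K=\{k:a_kg(a_k)>1/p\}$. Since $\|g\|_{(p)}\le1$, this set has fewer than $p$ elements, and $\sum_{k\in\mathcal K}a_kg(a_k)\le1$. Take $M$ and $\kappa$ from Theorem 3.2 with $\varepsilon=1/2$. Put $\lambda=4(1+\kappa)$ and
$$\tilde g=\frac1{4M^3\lambda}\sum_{k\in\mathcal K}g(a_k)\,\mathbf 1_{[0,\lambda a_k]} .$$
This profile satisfies (3). Divide the budget into three equal parts:

1. Run Algorithm 2 with $\tilde g$ and the step rule.
2. Run the uniform procedure on all $p$ arms.
3. If the two recommendations differ, choose between them by the uniform procedure with $p'=2$.

The resulting policy is recursive. Let $k$ satisfy $a_k\le\max\{H,a_0\}<2a_k$. If $k\in\mathcal K$, then by (4) the first part has exponent at least $\tilde g(2H_\kappa)/6\ge c\,g(a_k)$. If $k\notin\mathcal K$, the second part has exponent at least $c/(pH)\ge c\,g(a_k)/2$. Given that one of the two recommendations is correct, the third part has exponent at least $c/(2H)\ge c\,g(a_k)/4$, because $a_kg(a_k)\le1$. Since $g(a_k)\ge g(\max\{H,a_0\})$, the proof is complete. ∎
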